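# A Gaussian Correlation Inequality with Convex Cutoffs for Quantum Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the joint localisation of commuting subsystems of a continuous-variable quantum system in a zero-mean Gaussian state. Each subsystem is described by a positive definite quadratic form in its positions and momenta. For classical Gaussian vectors, the events that such forms stay below given levels are positively correlated by Royen's theorem. We show that the quantum counterpart fails for a separable two-mode state. It holds, for any number of modes, when the indicators are replaced with nonnegative nonincreasing convex cutoffs. The inequality comes with monotonicity in the cross-covariances and a reverse bound in terms of purities. For the cutoffs $(a-x)_+^\delta$, it holds in all such systems exactly when $\delta\geqslant1$. The proof continues the quadratic-exponential moments to imaginary risk sensitivity parameters. We also obtain an Anderson inequality, a version for noncommuting quadratic forms, and positive dependence of the output photon counts of open quantum harmonic oscillators with vacuum inputs and zero-mean Gaussian initial states.

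## 1. Introduction

A linearised model of a quantum device can be trusted only while the system variables remain small. Since these variables do not commute, their size is measured by a self-adjoint quadratic form. Vladimirov (2022) bounds the tails of one such form through its quadratic-exponential moments (QEMs). That paper also observes that functions of different position-momentum pairs have a classical joint distribution. This suggests a question about networks: if each subsystem is localised with some probability, are all of them localised with at least the product of these probabilities?

For a classical zero-mean Gaussian vector the answer is yes. The Gaussian correlation inequality says that symmetric convex sets, or equivalently even quasi-concave nonnegative functions, are nonnegatively correlated. After the partial results of Khatri (1967), Šidák (1967) and Pitt (1977), it was proved by Royen (2014); see also Latała & Matlak (2017). Another proof is due to Milman (2025), and extensions are given by Nakamura & Tsuji (2025) and Milman, Nakamura & Tsuji (2026). A companion result is the inequality of Anderson (1955): shifting the vector or adding Gaussian noise to it cannot improve its localisation.

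These theorems cover only part of the quantum problem. A Gaussian state has a Gaussian Wigner function, so they apply to operators with even quasi-concave nonnegative Weyl symbols, such as decaying exponentials of a quadratic form. They also apply to photon counts in mixtures of coherent states with Gaussian weights. However, compactly supported functions of a quadratic form can have nonmonotonic symbols, and squeezed states have oscillating photon distributions (Schleich & Wheeler, 1987). For general Gaussian states, the moments and cumulants of photon numbers are known explicitly (Phillips et al., 2019; Cardin & Quesada, 2022), and their covariances are nonnegative in the zero-mean case. We are not aware of an earlier correlation inequality for cutoffs of these observables in arbitrary zero-mean Gaussian states.

The answer to the question turns out to be negative, and convexity repairs it. Let $Q_1,\dots,Q_d$ be positive definite quadratic forms of mutually commuting subsystems in a zero-mean Gaussian state. We prove that

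$$
\mathbf E\prod_{k=1}^d f_k(Q_k)\ \geqslant\ \mathbf E\prod_{k\leqslant s} f_k(Q_k)\ \ \mathbf E\prod_{k>s} f_k(Q_k),\qquad 1\leqslant s<d, \tag{1}
$$

for all continuous nonnegative nonincreasing convex functions $f_1,\dots,f_d$. There is no restriction on squeezing, entanglement, the number of modes or their frequencies. Among continuous nonnegative nonincreasing functions, the convex ones are exactly those for which the inequality survives every truncation $f\mapsto(f-b)_+$.

From Royen we take the idea of scaling the cross-covariances and differentiating a determinantal transform. His next step expands the derivative into positive terms and yields the inequality for indicators, which is false here. Instead, we express the logarithmic derivative of the left-hand side of (1) as a probabilistic average over a torus of imaginary risk sensitivity parameters. The integrand becomes a squared Frobenius norm after symmetrisation. Positive definite test functions and sign symmetrisation were used for classical stable vectors by Koldobsky & Montgomery-Smith (1996). Here positive definiteness refers to the occupation numbers, and the symmetrisation acts on the derivative of their log-generating function.

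The paper is organised as follows. Section 2 describes the subsystems. Section 3 continues their QEMs to the torus. Section 4 introduces the cutoffs and the averaging formula. Section 5 proves the correlation and Anderson inequalities. Section 6 shows in what sense convexity is necessary. Section 7 treats noncommuting quadratic forms, and Section 8 applies the results to open quantum harmonic oscillators (OQHOs). Section 9 concludes. Appendix A verifies an operator identity.

## 2. Commuting subsystems and their occupation numbers

Let $X$ be a column of $n=2\nu$ self-adjoint operators which satisfy, in the Weyl form, the canonical commutation relations (CCRs)

$$
[X,X^{\mathrm T}]=2i\Theta
$$

with a nonsingular real antisymmetric matrix $\Theta$. Suppose $X$ consists of mutually commuting subvectors $X^{(1)},\dots,X^{(d)}$, so that $\Theta$ is block diagonal. We consider the commuting quantum variables

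$$
Q_k:=X^{(k)\mathrm T}X^{(k)},\qquad k=1,\dots,d.
$$

Forms $X^{(k)\mathrm T}\Pi_kX^{(k)}$ with $\Pi_k\succ0$ are included by passing to $\sqrt{\Pi_k}X^{(k)}$.

An orthogonal transformation within each subvector preserves $Q_k$ and brings the CCR matrix to the form

$$
\Theta=\operatorname{diag}(\theta_1,\dots,\theta_\nu)\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad\theta_j>0 .
$$

The $j$th pair of entries of $X$, called the $j$th mode, is then $\sqrt{2\theta_j}\,(q_j,p_j)$ with $[q_j,p_j]=i$. The occupation numbers $N_j:=\frac12(q_j^2+p_j^2-1)$ commute, so $N:=(N_j)_{1\leqslant j\leqslant\nu}$ is a classical random vector in $\mathbb Z_+^\nu$. If $\mathcal I_k$ is the set of modes of the $k$th subsystem, then

$$
Q_k=e_k+4\sum_{j\in\mathcal I_k}\theta_jN_j,\qquad e_k:=2\sum_{j\in\mathcal I_k}\theta_j. \tag{2}
$$

The expectation $\mathbf E=\mathbf E_{M,C}$ in a Gaussian state with mean $M\in\mathbb R^n$ and real symmetric covariance matrix $C$ is specified by

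$$
\mathbf E\,\mathrm e^{iu^{\mathrm T}X}=\mathrm e^{iu^{\mathrm T}M-\frac12u^{\mathrm T}Cu},\qquad u\in\mathbb R^n.
$$

Such a state exists if and only if

$$
C+i\Theta\succcurlyeq0, \tag{3}
$$

which implies $C\succ0$. Its density operator $\rho$ on $L^2(\mathbb R^\nu)$ has purity $\operatorname{Tr}\rho^2=\sqrt{\det\Theta/\det C}$. These standard facts can be found in Serafini (2017).

Let $D:=\operatorname{diag}(\theta_1,\dots,\theta_\nu)\otimes I_2$. The rescaling $X\mapsto D^{-1/2}X$ leaves $N$ unchanged and replaces $(M,C)$ with $(D^{-1/2}M,\,D^{-1/2}CD^{-1/2})$. It preserves the matrix ordering, the quantity $M^{\mathrm T}C^{-1}M$, and the ratios of determinants used below. Therefore, **when proving statements about functions of $N$, we assume that $D=I_n$.** The original frequencies enter only through (2).

## 3. Quadratic-exponential moments on a torus

The distribution $p(m):=\mathbf P(N=m)$ has the generating function

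$$
G(z):=\sum_{m\in\mathbb Z_+^\nu}p(m)z^m,\qquad z^m:=\prod_{j=1}^\nu z_j^{m_j}.
$$

By (2), the multivariate QEM $\mathbf E\exp(\frac12\sum_k\mu_kQ_k)$ equals $G(z)$, up to an elementary factor, at $z_j=\mathrm e^{2\mu_k\theta_j}$ for $j\in\mathcal I_k$. Imaginary parameters $\mu_k$ thus correspond to points of the torus

$$
\mathbb T^\nu:=\{z\in\mathbb C^\nu:\ |z_1|=\dots=|z_\nu|=1\}.
$$

Formula (5) below is a variant of known Gaussian formulas (Parthasarathy & Sengupta, 2015; Vladimirov, 2022). We derive it in the form needed here. With $D=I_n$, put

$$
Z:=\operatorname{diag}(z_1,\dots,z_\nu)\otimes I_2,\qquad K:=(C+I_n)^{-1}(C-I_n),
$$

$$
L(z):=(I_n-Z)(I_n-KZ)^{-1}(C+I_n)^{-1}. \tag{4}
$$

Since $C\succ0$, the operator norm of $K$ is less than $1$. Hence $L$ is holomorphic in the polydisc $\|K\|\max_j|z_j|<1$, which contains $\mathbb T^\nu$.

**Lemma 1.** *In this polydisc, $G$ is the exponential of the holomorphic function*

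$$
\ln G(z)=\nu\ln2-\tfrac12\ln\det(C+I_n)+\tfrac12\sum_{l=1}^\infty\frac{\operatorname{Tr}(KZ)^l}{l}-\tfrac12M^{\mathrm T}L(z)M. \tag{5}
$$

*If $z_j=\mathrm e^{i\varphi_j}\neq1$ for all $j$, and $S:=\operatorname{diag}_j(\cot\frac{\varphi_j}2)\otimes I_2$, then*

$$
\tfrac12\big(L(z)+L(\bar z)\big)=(C+SC^{-1}S)^{-1}. \tag{6}
$$

**Proof.** When all $z_j\ne1$, the diagonal matrix $R:=(I_n+Z)(I_n-Z)^{-1}$ satisfies

$$
C+R=(C+I_n)(I_n-KZ)(I_n-Z)^{-1},\qquad\text{so that}\qquad L(z)=(C+R)^{-1}. \tag{7}
$$

For $z\in(0,1)^\nu$, there is a randomised representation (see Appendix A)

$$
\prod_{j=1}^\nu z_j^{N_j}=\Big(\prod_{j=1}^\nu\frac2{1+z_j}\Big)\,\mathbf M\,\mathrm e^{i\zeta^{\mathrm T}X}, \tag{8}
$$

where $\mathbf M$ is the classical expectation over a zero-mean Gaussian vector $\zeta$ with covariance matrix $R^{-1}$. Taking the quantum expectation and evaluating the Gaussian integral gives

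$$
G(z)=\Big(\prod_{j=1}^\nu\frac2{1-z_j}\Big)\frac{\exp\big(-\frac12M^{\mathrm T}(C+R)^{-1}M\big)}{\sqrt{\det(C+R)}}. \tag{9}
$$

By (7), this is (5) on $(0,1)^\nu$. The identity theorem shows that $p(m)$ are the Taylor coefficients of the exponential of the right-hand side of (5), which proves the first assertion.

At a point of the torus with all $z_j\neq1$, we have $R=iS$, and conjugation of $z$ changes the sign of $S$. Finally,

$$
(C+iS)^{-1}+(C-iS)^{-1}=2\big((C-iS)C^{-1}(C+iS)\big)^{-1}=2(C+SC^{-1}S)^{-1},
$$

which is (6). ∎

We will vary the state affinely with a parameter $\tau\in[0,1]$ and write $H_\tau:=\partial_\tau\ln G_\tau$. Two cases are needed:

$$
H_\tau(z)=-\tfrac12\operatorname{Tr}\big(L_\tau(z)\Delta\big)\qquad\text{if } M_\tau=0,\quad C_\tau=C_0+\tau\Delta, \tag{10}
$$

$$
H_\tau(z)=-\tau M^{\mathrm T}L(z)M\qquad\text{if } M_\tau=\tau M,\quad C_\tau=C. \tag{11}
$$

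Both follow from (9) on $(0,1)^\nu$ and extend to the polydisc by analyticity.

## 4. Convex cutoffs and an averaging formula

A continuous, convex and nonincreasing function $f:\mathbb R_+\to\mathbb R_+$ will be called a *convex cutoff*. Examples are $\mathrm e^{-\lambda x}$ with $\lambda\geqslant0$ and $(a-x)_+^\delta$ with $\delta\geqslant1$. The proofs use only the following property.

**Definition.** A function $F:\mathbb Z_+^\nu\to\mathbb R_+$ is *admissible* if, for every $m\in\mathbb Z_+^\nu$, there is a finite nonnegative measure $\pi_m$ on $\mathbb T^\nu$, invariant under $z\mapsto\bar z$, such that

$$
F(m+l)=\int_{\mathbb T^\nu}z^l\,\pi_m(\mathrm dz)\qquad\text{for all } l\in\mathbb Z_+^\nu. \tag{12}
$$

The total mass of $\pi_m$ is $F(m)$. In particular, $0\leqslant F\leqslant F(0)$.

**Lemma 2.** *Sums and products of admissible functions are admissible. If $f$ is a convex cutoff, $c\geqslant0$ and $w\in\mathbb R_+^\nu$, then $F(m):=f(c+w^{\mathrm T}m)$ is admissible.*

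**Proof.** Sums correspond to sums of the measures in (12), and products correspond to their convolutions on the group $\mathbb T^\nu$.

For the second assertion we use the criterion of Pólya (1949). It states that a continuous even function on $\mathbb R$, which is convex on $\mathbb R_+$ and tends to zero at infinity, is the Fourier transform of an even nonnegative integrable function. Apply it to $t\mapsto f(x+|t|)-f(\infty)$ with $x:=c+w^{\mathrm T}m$. This gives

$$
f(x+|t|)=\int_{\mathbb R}\mathrm e^{i\omega t}\,\lambda_x(\mathrm d\omega), \tag{13}
$$

where the finite symmetric nonnegative measure $\lambda_x$ is absolutely continuous apart from an atom of mass $f(\infty)$ at zero. Since $w^{\mathrm T}l\geqslant0$, the image of $\lambda_x$ under $\omega\mapsto(\mathrm e^{i\omega w_j})_{1\leqslant j\leqslant\nu}$ satisfies (12). ∎

In view of (2), any product of convex cutoffs of $Q_1,\dots,Q_d$ is an admissible function of $N$.

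**Lemma 3.** *Let $(M_\tau,C_\tau)$, $0\leqslant\tau\leqslant1$, be an affine family satisfying (3), and let $F\not\equiv0$ be admissible. Then $\phi(\tau):=\mathbf E_{M_\tau,C_\tau}F(N)$ is positive and continuously differentiable, and*

$$
\frac{\phi'(\tau)}{\phi(\tau)}=\int_{\mathbb T^\nu}H_\tau(z)\,\sigma_\tau(\mathrm dz),\qquad\sigma_\tau:=\frac1{\phi(\tau)}\sum_{m\in\mathbb Z_+^\nu}p_\tau(m)\pi_m, \tag{14}
$$

*where $\sigma_\tau$ is a probability measure.*

**Proof.** We have $\phi(\tau)\geqslant p_\tau(0)F(0)>0$, because $p_\tau(0)=G_\tau(0)>0$ by (5). The measure $\sigma_\tau$ has unit mass because $\pi_m$ has mass $F(m)$.

By compactness, there is $r>1$ with $r\|K_\tau\|<1$ for all $\tau$. The functions $G_\tau$, $H_\tau$ and $\partial_\tau G_\tau=G_\tau H_\tau$ are holomorphic near the closed polydisc of radius $r$, and jointly continuous in $(\tau,z)$ on it. By the Cauchy estimates, their Taylor coefficients are $O(r^{-(m_1+\dots+m_\nu)})$ uniformly in $\tau$.

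Since $F$ is bounded, the series $\phi=\sum_mp_\tau(m)F(m)$ can be differentiated termwise, and the series below converge absolutely. Write $H_\tau(z)=\sum_lh_\tau(l)z^l$. The identity $\partial_\tau G_\tau=G_\tau H_\tau$ means that $\partial_\tau p_\tau$ is the convolution of $p_\tau$ and $h_\tau$. Hence, by (12),

$$
\phi'(\tau)=\sum_{m,l}p_\tau(m)h_\tau(l)F(m+l)=\sum_mp_\tau(m)\int_{\mathbb T^\nu}H_\tau\,\mathrm d\pi_m,
$$

which is (14). ∎

The coefficients $h_\tau(l)$ need not have a definite sign. What the argument uses is that $p_\tau\geqslant0$ and that every shift of $F$ has a positive representing measure.

## 5. Correlation and Anderson inequalities

Divide the modes into two nonempty groups $\alpha$ and $\beta$, with occupation vectors $N_\alpha$ and $N_\beta$. Partition the covariance matrix accordingly, and put

$$
C_\tau:=\begin{bmatrix}C_\alpha&\tau C_{\alpha\beta}\\ \tau C_{\alpha\beta}^{\mathrm T}&C_\beta\end{bmatrix},\qquad
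\varkappa:=\sqrt{\frac{\det C_\alpha\det C_\beta}{\det C}}=\frac{\operatorname{Tr}\rho^2}{\operatorname{Tr}\rho_\alpha^2\,\operatorname{Tr}\rho_\beta^2}. \tag{15}
$$

Here $C_1=C$, and $\rho_\alpha,\rho_\beta$ are the reduced states. The quantity $\ln\varkappa$ is the Rényi-2 mutual information of Adesso, Girolami & Serafini (2012).

With $U:=\operatorname{diag}(I,-I)$ for the same partition, we have $U\Theta U=\Theta$ and $UC_\tau U=C_{-\tau}$. Thus $C_{-1}$ satisfies (3), and by convexity so does $C_\tau$ for every $|\tau|\leqslant1$.

**Theorem 1.** *Suppose the state is Gaussian with zero mean. Let $F_\alpha$ and $F_\beta$ be admissible functions of the occupation numbers of the respective groups, neither identically zero, and put*

$$
\phi(\tau):=\mathbf E_{0,C_\tau}\big(F_\alpha(N_\alpha)F_\beta(N_\beta)\big).
$$

*Then $\phi(\tau)$ is nondecreasing and $\phi(\tau)\sqrt{\det C_\tau}$ is nonincreasing on $[0,1]$. In particular,*

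$$
1\ \leqslant\ \frac{\mathbf E\big(F_\alpha(N_\alpha)F_\beta(N_\beta)\big)}{\mathbf EF_\alpha(N_\alpha)\ \mathbf EF_\beta(N_\beta)}\ \leqslant\ \varkappa. \tag{16}
$$

**Proof.** For $F=F_\alpha F_\beta$, take the product measures $\pi_m=\pi^\alpha_{m_\alpha}\otimes\pi^\beta_{m_\beta}$ in (12). They are invariant under conjugation of $z_\alpha$ and of $z_\beta$ separately, and hence so is $\sigma_\tau$. Therefore $H_\tau$ in (14) can be replaced with its average

$$
\widetilde H_\tau(z):=\tfrac14\big(H_\tau(z_\alpha,z_\beta)+H_\tau(\bar z_\alpha,\bar z_\beta)+H_\tau(z_\alpha,\bar z_\beta)+H_\tau(\bar z_\alpha,z_\beta)\big).
$$

Here $H_\tau$ is given by (10) with $\Delta:=C-C_0$, and $U\Delta U=-\Delta$.

Fix $z\in\mathbb T^\nu$ with all $z_j\ne1$, let $S$ be as in Lemma 1, and put $T:=SC_\tau^{-1}S\succcurlyeq0$. By (6) and (10), the mean of the first two values of $H_\tau$ is

$$
-\tfrac12\operatorname{Tr}\big((C_\tau+T)^{-1}\Delta\big).
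$$

Conjugation of $z_\beta$ replaces $S$ with $US=SU$, and hence $T$ with $UTU$. Since $C_\tau+UTU=U(C_{-\tau}+T)U$, the mean of the last two values is

$$
-\tfrac12\operatorname{Tr}\big((C_\tau+UTU)^{-1}\Delta\big)=\tfrac12\operatorname{Tr}\big((C_{-\tau}+T)^{-1}\Delta\big).
$$

The resolvent identity and the relation $C_\tau-C_{-\tau}=2\tau\Delta$ now give

$$
\begin{aligned}
\widetilde H_\tau(z)&=\tfrac14\operatorname{Tr}\Big(\big((C_{-\tau}+T)^{-1}-(C_\tau+T)^{-1}\big)\Delta\Big)\\
&=\tfrac\tau2\operatorname{Tr}\big((C_{-\tau}+T)^{-1}\Delta(C_\tau+T)^{-1}\Delta\big)\\
&=\tfrac\tau2\,\big\|(C_{-\tau}+T)^{-1/2}\Delta(C_\tau+T)^{-1/2}\big\|_{\mathrm F}^2,
\end{aligned} \tag{17}
$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Thus $\widetilde H_\tau(z)\geqslant0$.

The expression $\operatorname{Tr}(P\Delta P'\Delta)$ is nondecreasing in each of the matrices $P,P'\succcurlyeq0$. Hence (17) does not decrease when $T$ is replaced with $0$. Its first line then becomes

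$$
\tfrac14\operatorname{Tr}\big((C_{-\tau}^{-1}-C_\tau^{-1})\Delta\big)=-\tfrac12\operatorname{Tr}(C_\tau^{-1}\Delta)=-\tfrac12\partial_\tau\ln\det C_\tau.
$$

Since $\widetilde H_\tau$ is continuous, both bounds extend to the whole torus. Integrating them against the probability measure $\sigma_\tau$ yields

$$
0\leqslant\partial_\tau\ln\phi(\tau)\leqslant-\tfrac12\partial_\tau\ln\det C_\tau.
$$

This proves the two monotonicity properties. The state with covariance matrix $C_0$ is $\rho_\alpha\otimes\rho_\beta$, so $\phi(0)$ is the denominator in (16), while $\phi(1)$ is the numerator. ∎

The constant $\varkappa$ cannot be lowered to any other function of $C$ alone. Indeed, the indicators of $N_\alpha=0$ and $N_\beta=0$ are admissible by Lemma 2. For them, (9) at $z=0$ shows that the ratio in (16), in the original variables, equals

$$
\sqrt{\det(C_\alpha+D_\alpha)\det(C_\beta+D_\beta)/\det(C+D)},
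$$

where $D_\alpha,D_\beta$ are the diagonal blocks of $D$. This tends to $\varkappa$ as $\Theta$ is scaled to zero with $C$ fixed.

**Corollary 1.** *In a zero-mean Gaussian state, (1) holds for all convex cutoffs $f_1,\dots,f_d$. Its left-hand side is at most $\varkappa$ times its right-hand side, where $\alpha$ consists of the modes of the first $s$ subsystems. If $f_k(e_k)>0$ and $f_k(\infty)=0$ for all $k$, then equality holds in (1) if and only if $C_{\alpha\beta}=0$.*

**Proof.** The inequalities follow from (2), Lemma 2 and Theorem 1; they are trivial if some $f_k(e_k)=0$. If $C_{\alpha\beta}=0$, the state is a product state and equality holds.

Suppose $C_{\alpha\beta}\neq0$ and the additional conditions hold. The measures (13) are then absolutely continuous. Each $\pi_m$ can therefore be taken to be the image of an absolutely continuous measure on $\mathbb R^d$ under the map $z_j=\mathrm e^{4i\theta_j\omega_k}$, $j\in\mathcal I_k$. Consequently, $\sigma_\tau$ gives zero mass to the points with some $z_j=1$. At all other points, (17) is strictly positive for $\tau>0$. Hence $\phi'>0$ on $(0,1]$. ∎

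The corollary does not follow by applying Royen's theorem to Weyl symbols. For one mode, the symbol of $(2-N)_+$ is

$$
2\big(1+2(q^2+p^2)\big)\,\mathrm e^{-q^2-p^2}.
$$

It has a strict local minimum at the origin, so it is not quasi-concave.

The choice $f_k(x)=(a_k-x)_+$ gives (1) a probabilistic meaning. The correlation inequality holds for the events $\{Q_k\leqslant x_k\}$ after the levels $x_k$ are averaged independently and uniformly over $[0,a_k]$. For two subsystems, it says that the saturated variables $\min(Q_1,a_1)$ and $\min(Q_2,a_2)$ have nonnegative covariance.

There is also a bound with fixed levels. Let $a_k>e_k$, and let $C^{(k)}$ be the covariance matrix of $X^{(k)}$. Since $Q_k\geqslant e_k$ and $\mathbf EQ_k=\operatorname{Tr}C^{(k)}$, repeated use of (1), followed by Jensen's inequality, gives

$$
\mathbf P(Q_1<a_1,\dots,Q_d<a_d)\ \geqslant\ \prod_{k=1}^d\frac{\mathbf E(a_k-Q_k)_+}{a_k-e_k}\ \geqslant\ \prod_{k=1}^d\frac{(a_k-\operatorname{Tr}C^{(k)})_+}{a_k-e_k}.
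$$

Thus the Markov bounds for the individual subsystems can be multiplied as though the subsystems were independent.

The averaging formula also gives a counterpart of Anderson's inequality.

**Theorem 2.** *Let $F$ be admissible, and let $C$ satisfy (3). For any $M\in\mathbb R^n$, the function $\tau\mapsto\mathbf E_{\tau M,C}F(N)$ is nonincreasing on $\mathbb R_+$, and*

$$
\mathrm e^{-\frac12M^{\mathrm T}C^{-1}M}\,\mathbf E_{0,C}F(N)\leqslant\mathbf E_{M,C}F(N)\leqslant\mathbf E_{0,C}F(N). \tag{18}
$$

*For any real symmetric $C'\succcurlyeq C$,*

$$
\sqrt{\det C/\det C'}\ \mathbf E_{0,C}F(N)\leqslant\mathbf E_{0,C'}F(N)\leqslant\mathbf E_{0,C}F(N). \tag{19}
$$

**Proof.** We may assume $F\not\equiv0$. By (6) and continuity,

$$
0\preccurlyeq\tfrac12\big(L(z)+L(\bar z)\big)\preccurlyeq C^{-1},\qquad z\in\mathbb T^\nu,
$$

and the measure $\sigma_\tau$ in (14) is invariant under conjugation. For the family (11), Lemma 3 therefore gives

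$$
-\tau M^{\mathrm T}C^{-1}M\leqslant\partial_\tau\ln\phi\leqslant0.
$$

This proves (18). Since $M$ is arbitrary, it also proves monotonicity on $\mathbb R_+$.

For the family (10) with $C_\tau=C+\tau\Delta$ and $\Delta=C'-C\succcurlyeq0$, the same argument gives

$$
-\tfrac12\operatorname{Tr}(C_\tau^{-1}\Delta)\leqslant\partial_\tau\ln\phi\leqslant0.
$$

Integration over $[0,1]$ yields (19). ∎

## 6. Failure of sharp cutoffs and necessity of convexity

Consider two modes, normalised so that $D=I_4$, in the zero-mean Gaussian state with

$$
C=\begin{bmatrix}2\epsilon&0&\epsilon&0\\0&1/\epsilon&0&0\\\epsilon&0&1+\epsilon&0\\0&0&0&1\end{bmatrix}
=\operatorname{diag}(\epsilon,1/\epsilon,1,1)+\epsilon vv^{\mathrm T},\qquad v:=\begin{bmatrix}1\\0\\1\\0\end{bmatrix}. \tag{20}
$$

This state is obtained from the product of a squeezed vacuum and a vacuum by a common classical Gaussian displacement. It therefore satisfies (3) and is separable.

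**Lemma 4.** *Let $\frac12<w\leqslant1$ and $0<\epsilon<\frac{2w-1}{2(1+w)}$. Put $F(0):=1$, $F(1):=w$, and $F(m):=0$ for $m\geqslant2$. Then, in the state (20),*

$$
\mathbf E\big(F(N_1)\,1_{\{N_2=0\}}\big)<\mathbf EF(N_1)\ \mathbf P(N_2=0).
$$

**Proof.** The first mode has covariance matrix $\operatorname{diag}(2\epsilon,1/\epsilon)$. Set $z_2=0$ in (9) and take the Schur complement of the second diagonal block of $C+R$. This shows that the conditional distribution of $N_1$, given $N_2=0$, is that of a zero-mean Gaussian mode with covariance matrix $\operatorname{diag}(c',1/\epsilon)$, where

$$
c':=2\epsilon-\frac{\epsilon^2}{2+\epsilon}\in(\epsilon,2\epsilon).
$$

For a zero-mean Gaussian mode with covariance matrix $\operatorname{diag}(c,1/\epsilon)$, formula (5) gives

$$
p(0)=\frac2{\sqrt{(1+c)(1+1/\epsilon)}},\qquad\frac{p(1)}{p(0)}=\tfrac12\operatorname{Tr}K=\frac1{1+\epsilon}-\frac1{1+c}.
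$$

Up to a positive factor independent of $c$, the expectation of $F$ is therefore

$$
g(c):=\Big(1+\frac w{1+\epsilon}\Big)(1+c)^{-1/2}-w(1+c)^{-3/2}.
$$

For $\epsilon\leqslant c\leqslant2\epsilon$, we have

$$
2(1+c)^{5/2}g'(c)=3w-(1+c)\Big(1+\frac w{1+\epsilon}\Big)\geqslant3w-(1+2\epsilon)(1+w)>0.
$$

Hence $g(c')<g(2\epsilon)$, which is the assertion. ∎

With $w=1$ and $0<\epsilon<\frac14$, the lemma gives

$$
\mathbf P(N_1\leqslant1,\ N_2=0)<\mathbf P(N_1\leqslant1)\,\mathbf P(N_2=0).
$$

This answers the question of Section 1 in the negative. The monotonicity of $g$ also shows that adding noise can increase $\mathbf P(N_1\leqslant1)$, so the upper bound in (19) fails for indicators as well.

Say that a bounded function $f$ has the *correlation property* if

$$
\mathbf E\big(f(Q_1)f(Q_2)\big)\geqslant\mathbf Ef(Q_1)\,\mathbf Ef(Q_2)
$$

for every pair of commuting subsystems as in Section 2 and every zero-mean Gaussian state.

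**Theorem 3.**

*(a) Let $a>0$ and $\delta\geqslant0$. The function $(a-x)_+^\delta$, understood as the indicator of $[0,a)$ when $\delta=0$, has the correlation property if and only if $\delta\geqslant1$.*

*(b) A continuous nonincreasing function $f:\mathbb R_+\to\mathbb R_+$ is convex if and only if $(f-b)_+$ has the correlation property for every $b\geqslant0$.*

**Proof.** The functions in (a) with $\delta\geqslant1$ are convex cutoffs, and so are the truncations of a convex $f$ in (b). They have the correlation property by Corollary 1. For the converses we use Lemma 4, which applies to any frequencies after the rescaling of Section 2.

(a) Let $\delta<1$, and take two one-mode subsystems with $\theta_1=a/10$ and $\theta_2=a/6$. By (2), the lowest values of $Q_1$ are $a/5,\ 3a/5,\ a$, and those of $Q_2$ are $a/3,\ a$. Thus $(a-Q_1)_+^\delta$ is a positive multiple of $F(N_1)$ with $w=2^{-\delta}>\frac12$. Also, $(a-Q_2)_+^\delta$ is a positive multiple of $1_{\{N_2=0\}}$. Lemma 4 shows that the correlation property fails.

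(b) Suppose $f$ is not convex. On some compact interval in $(0,\infty)$, the difference between $f$ and its chord has a positive maximum. At the leftmost point $y$ of this maximum,

$$
2f(y)>f(y-h)+f(y+h)
$$

for all small $h>0$. Choose such an $h$ with $x:=y-h>h$. Put $b:=f(x+2h)$ and $f_b:=(f-b)_+$. Then $f_b$ vanishes on $[x+2h,\infty)$, and

$$
2f_b(x+h)>f_b(x)\geqslant f_b(x+h).
$$

In particular, $f_b(x)>0$ and $w:=f_b(x+h)/f_b(x)\in(\frac12,1]$.

Give the two modes in (20) the frequencies $h/4$ and $h/2$. Add to each subsystem an independent vacuum mode, with frequency $x/2-h/4$ and $x/2-h/2$, respectively. By (2), almost surely,

$$
Q_1=x+hN_1,\qquad Q_2=x+2hN_2.
$$

Hence $f_b(Q_1)=f_b(x)F(N_1)$ and $f_b(Q_2)=f_b(x)1_{\{N_2=0\}}$. By Lemma 4, $f_b$ does not have the correlation property. ∎

## 7. Noncommuting quadratic forms

The classical inequality applies to any two ellipsoids in the same space. Two quadratic forms in the same quantum variables generally do not commute, so an ordering has to be chosen. The inequality holds when the state is placed symmetrically between the two operators.

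**Theorem 4.** *Let $\rho$ be a zero-mean Gaussian density operator on $L^2(\mathbb R^\nu)$. Let $\Pi_1,\Pi_2$ be real positive definite matrices of order $n$, and let $f_1,f_2$ be convex cutoffs. Then the operators $F_k:=f_k(X^{\mathrm T}\Pi_kX)$ satisfy*

$$
\operatorname{Tr}(\rho F_1)\operatorname{Tr}(\rho F_2)\ \leqslant\ \operatorname{Tr}\big(\sqrt\rho\,F_1\sqrt\rho\,F_2\big)\ \leqslant\ \frac{\operatorname{Tr}(\rho F_1)\operatorname{Tr}(\rho F_2)}{(\operatorname{Tr}\rho^2)^2}. \tag{21}
$$

**Proof.** Consider the Hilbert space of Hilbert–Schmidt operators on $L^2(\mathbb R^\nu)$. Left and right multiplication by $\mathrm e^{iu^{\mathrm T}X}$ define two commuting Weyl systems on it. Their generators $X_{\mathrm L}$ and $X_{\mathrm R}$ have the CCR matrices $\Theta$ and $-\Theta$.

The unit vector $\sqrt\rho$ defines a pure zero-mean Gaussian state of $(X_{\mathrm L},X_{\mathrm R})$, the canonical purification of $\rho$ (Holevo & Werner, 2001). To see this, use Williamson's theorem to reduce $\rho$, by a linear symplectic change of variables, to a product of one-mode states $(1-t)t^{N}$ with $0\leqslant t<1$. The square root of each factor is the vector

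$$
\sqrt{1-t}\sum_{m\geqslant0}t^{m/2}|m\rangle\langle m|,
$$

which is a two-mode squeezed vacuum. Both reduced states of the purification have purity $\operatorname{Tr}\rho^2$, so $\varkappa=(\operatorname{Tr}\rho^2)^{-2}$ in (15).

Apply Corollary 1 to the subsystems $\sqrt{\Pi_1}X_{\mathrm L}$ and $\sqrt{\Pi_2}X_{\mathrm R}$. Their cutoffs act as left multiplication by $F_1$ and right multiplication by $F_2$. In the state $\sqrt\rho$, these operators have expectations $\operatorname{Tr}(\rho F_1)$ and $\operatorname{Tr}(\rho F_2)$, and their product has expectation $\operatorname{Tr}(\sqrt\rho F_1\sqrt\rho F_2)$. This gives (21). ∎

The middle term in (21) cannot be replaced with $\operatorname{Re}\operatorname{Tr}(\rho F_1F_2)$. In the one-mode vacuum, a Gaussian integration gives

$$
\mathbf E\big(\mathrm e^{-q^2}\mathrm e^{-p^2}\big)=\tfrac1{\sqrt5}<\tfrac12=\mathbf E\,\mathrm e^{-q^2}\ \mathbf E\,\mathrm e^{-p^2}.
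$$

By strong convergence, the violation persists for the positive definite forms $q^2+\epsilon p^2$ and $\epsilon q^2+p^2$ with small $\epsilon>0$.

## 8. Correlation bounds for open quantum harmonic oscillators

Consider an OQHO governed by the linear quantum stochastic differential equations

$$
\mathrm dX=AX\,\mathrm dt+B\,\mathrm dW,\qquad\mathrm dY=\Lambda X\,\mathrm dt+\mathrm dW, \tag{22}
$$

in the calculus of Hudson & Parthasarathy (1984). The real matrices $A,B,\Lambda$ arise from a quadratic Hamiltonian and linear coupling to the input field $W$, and $Y$ is the output field.

We use the following standard properties (Nurdin & Yamamoto, 2017). The CCRs of $X(t)$ are preserved in time. The output $Y$ has the same CCRs as $W$. Finally, $X(t)$ commutes with $Y(s)$ for $s\leqslant t$.

Assume that the input is in the vacuum state and the initial system state is Gaussian with zero mean. For disjoint intervals $T_1,\dots,T_d\subset[0,t]$, let $\xi_k$ be the number of output photons in $T_k$. Put $\xi_0:=X(t)^{\mathrm T}\Pi X(t)$ with $\Pi\succ0$. The variables $\xi_0,\dots,\xi_d$ commute.

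**Theorem 5.** *Under these assumptions, for any convex cutoffs $f_0,\dots,f_d$ and any subset $\mathcal A\subset\{0,\dots,d\}$,*

$$
\mathbf E\prod_{k=0}^df_k(\xi_k)\ \geqslant\ \mathbf E\prod_{k\in\mathcal A}f_k(\xi_k)\ \ \mathbf E\prod_{k\notin\mathcal A}f_k(\xi_k). \tag{23}
$$

**Proof.** Choose a real orthonormal basis $(g_{kl})_{l\geqslant1}$ of $L^2(T_k)$ for each $k\geqslant1$. The integrals $\int g_{kl}\,\mathrm dY$ form mutually commuting modes, one for each pair $(k,l)$ and each field channel. These modes also commute with $X(t)$.

Let $\xi_k^{(r)}$ be the sum of their occupation numbers over the channels and over $l\leqslant r$. In the joint spectral representation, $\xi_k^{(r)}$ increases to $\xi_k$ as $r\to\infty$.

By (22), the modes with $l\leqslant r$ and the vector $\sqrt\Pi X(t)$ are linear in $X(0)$ and $W$. They therefore form a finite system in a zero-mean Gaussian state. Lemma 2 and Theorem 1 give (23) with $\xi_k^{(r)}$ in place of $\xi_k$ for $k\geqslant1$. Since the cutoffs are continuous and bounded, dominated convergence completes the proof. ∎

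In particular, the saturated counts $\min(\xi_j,a)$ and $\min(\xi_k,b)$ in two disjoint time windows are never negatively correlated.

Theorem 2 also gives a monotonicity property in time. The covariance matrix of $X(t)$ satisfies

$$
\dot C(t)=\mathrm e^{tA}\big(AC(0)+C(0)A^{\mathrm T}+BB^{\mathrm T}\big)\mathrm e^{tA^{\mathrm T}}.
$$

If the matrix in brackets is positive semi-definite, then (19) shows that $\mathbf Ef(X(t)^{\mathrm T}\Pi X(t))$ is nonincreasing in $t$ for every convex cutoff $f$ and every $\Pi\succ0$.

## 9. Conclusion

In a zero-mean Gaussian state, sharp localisation events of commuting subsystems can be negatively correlated, whereas products of convex cutoffs of their quadratic forms cannot. The proof rests on the sign of the symmetrised logarithmic derivative of the QEM at imaginary parameters. The method also yields a reverse bound, an Anderson inequality and an inequality for noncommuting forms.

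The results do not contain Royen's theorem, since they exclude general indicators. We leave open whether the inequality for sharp events can be restored by multiplying the levels on its left-hand side by a constant independent of the number of modes.

## Appendix A. Proof of (8)

Both sides of (8) factorise over the modes, so it suffices to consider $\nu=1$. Both are bounded operators, and a bounded operator is determined by its expectations in coherent states.

A coherent state has $C=I_2$ and an arbitrary mean $M\in\mathbb R^2$. In it, $N$ has the Poisson distribution with mean $|M|^2/4$. Hence the left-hand side of (8) has expectation $\exp(-(1-z)|M|^2/4)$.

With $r:=(1+z)/(1-z)$, the expectation of the right-hand side is

$$
\frac2{1+z}\,\mathbf M\,\mathrm e^{i\zeta^{\mathrm T}M-\frac12|\zeta|^2}=\frac2{1+z}\,\frac r{1+r}\,\exp\Big(-\frac{|M|^2}{2(1+r)}\Big).
$$

Since $1+r=2/(1-z)$, the two expectations coincide. ∎
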